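# Relaxation Times of Pass-and-Swap Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stationary distribution of an open pass-and-swap (P&S) queue, a model introduced by Comte and Dorsman, does not depend on its swapping graph. We ask how this graph affects the time the queue needs to forget its state. We first assume that each class has its own server and that all servers have load $1-\varepsilon$. As $\varepsilon\to0$, the relaxation time is then of order $\varepsilon^{-(\ell+2)}$ up to a factor $\log(1/\varepsilon)$, where $\ell$ is the largest number of outside neighbors of a connected set of classes. For a connected graph on three or more classes, $\ell$ is the maximum number of leaves of a spanning tree. The logarithm is absent for chordal graphs and present for the four-cycle. In the same setting, we find the order of all sojourn-time moments of any class that has a loop or is not adjacent to all other classes of its component. Lastly, for arbitrary customer-server compatibilities in heavy traffic, we show that the complete swapping graph is the slowest up to a constant factor, and we compute its exponent.

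**Keywords:** Pass-and-swap queue, relaxation time, heavy traffic, Poincaré inequality, sojourn time, maximum leaf number.

## 1 Introduction

Product-form results, from Jackson networks [12] to order-independent queues [2], often show that different systems share a stationary distribution. They say little about how quickly each system explores this distribution. Yet that speed determines how long congestion lasts and how long a system must be observed before its time averages can be trusted [17].

**Pass-and-swap queues and their swapping graph.** Comte and Dorsman [6] equipped the order-independent queue with a graph on the customer classes. A service completion sets off a sequence of swaps along edges of this graph, and the last customer displaced leaves. They proved that the stationary distribution of the open queue is the same for every graph. The same therefore holds for the stability condition and the mean sojourn times. Later work extended the mechanism, studied closed networks, and related the model to Whittle networks [7, 9]. For multi-server queues with several bottlenecks, the heavy-traffic limit of the stationary queue lengths was found in [4]. These works concern stationary distributions. To our knowledge, the effect of the swapping graph on the time scales of the open queue has not been studied.

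**Time scales in heavy traffic.** The length of an M/M/1 queue with load $1-\varepsilon$ relaxes in a time of order $\varepsilon^{-2}$, whatever the order of service. The order of service does affect the variance of the sojourn time [13], which is of order $\varepsilon^{-2}$ under first-come-first-served and $\varepsilon^{-3}$ under last-come-first-served. We will see that, with several bottlenecks, a swapping graph can make both exponents arbitrarily large. The situation resembles that of kinetically constrained spin models [3], which combine a product-form equilibrium with slow dynamics.

**Contributions.** We mainly consider a P&S queue in which every class has its own server and load $1-\varepsilon$. Its stationary queue lengths are those of independent M/M/1 queues. For every swapping graph, we show that the relaxation exponent is two plus the largest number of outside neighbors of a connected set of classes. Our upper and lower bounds differ by one logarithmic factor, and each is attained by some graphs. For example, a path on any number $I\ge3$ of classes relaxes in a time of order $\varepsilon^{-4}$, while a star with as many edges needs $\varepsilon^{-(I+1)}$. A rooted version of the same parameter gives the order of the sojourn-time moments, except for loopless classes adjacent to all other classes of their component. For general compatibilities, we give bounds that hold for all swapping graphs. They coincide when there is a single bottleneck, and the upper one is attained by the complete graph.

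The proofs use several known ideas. The P&S mechanism acts like the extended promotion operator of [1], so it preserves the *heap of pieces* [16] formed by the customers. (The growth of random heaps is studied in [11].) Our upper bound is a path argument in the spirit of [8]. Its moves are modeled on rotations of elimination trees, that is, on the edges of graph associahedra [5], and one estimate uses the Pólya-urn flow of [15].

**Structure of the paper.** Section 2 recalls the model. Section 3 states and proves the main result. Section 4 treats sojourn times and general compatibilities, and Section 5 concludes. One estimate is proved in the appendix.

## 2 Multi-server pass-and-swap queues

This section collects the definitions and known results that we need.

### 2.1 Definition

Let $\mathcal I=\{1,\dots,I\}$ be the set of classes. Class-$i$ customers join the tail of the queue according to an independent Poisson process with rate $\lambda_i>0$, and we write $\lambda(A)=\sum_{i\in A}\lambda_i$. Every class is compatible with at least one server, and $\mu(A)$ is the total rate of the servers compatible with some class of $A$.

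The state is the word $c=(c_1,\dots,c_n)$ of the classes from head to tail. Its length is $N(c)=n$, its set of classes is $\operatorname{supp}c$, and $\mu(c)=\mu(\operatorname{supp}c)$. Concatenation is written $cw$. The customer in position $p$ completes service at rate
$$\Delta\mu(c_1,\dots,c_p)=\mu(c_1,\dots,c_p)-\mu(c_1,\dots,c_{p-1}).$$

**Pass-and-swap mechanism.** The swapping graph $G$ is an undirected graph on $\mathcal I$, possibly with loops. A customer that completes service gives up its position and travels toward the tail. Whenever the traveler meets a customer whose class is adjacent to its own, it takes that customer's position, and that customer becomes the traveler. The traveler that gets past the tail leaves. We write $\delta_p(c)=(d,j)$ if a completion in position $p$ yields state $d$ and a class-$j$ departure.

**Dedicated queue.** In the *dedicated queue*, each class $i$ has its own server, with a fixed rate $\mu_i>0$, and
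$$\lambda_i=\rho\mu_i,\qquad \rho=1-\varepsilon.$$
Thus $\mu(A)=\sum_{i\in A}\mu_i$, and the first class-$i$ customer completes service at rate $\mu_i$.

We write $a\lesssim b$ if $a\le Cb$ for all small enough $\varepsilon$, and $a\asymp b$ if also $b\lesssim a$. The constant $C$ may depend on the fixed parameters of the model, including $G$, but not on $\varepsilon$ or on the function $f$ under consideration.

### 2.2 Stationary analysis

**Theorem 1** ([6, Theorems 2 and 3 and the proof of Theorem 2]). *If $\lambda(A)<\mu(A)$ for all nonempty $A\subseteq\mathcal I$, the queue is stable, with stationary distribution*
$$\pi(c)=\pi(\emptyset)\prod_{p=1}^n\frac{\lambda_{c_p}}{\mu(c_1,\dots,c_p)}.\tag{1}$$
*Moreover, for every state $d$ and class $j$,*
$$\pi(dj)\mu(dj)=\pi(d)\lambda_j=\sum_{(c,p):\,\delta_p(c)=(d,j)}\pi(c)\,\Delta\mu(c_1,\dots,c_p).\tag{2}$$

**Segments.** We use a standard reading of (1); see for instance [4, 10]. Write a state as $\sigma_1w_1\sigma_2w_2\cdots$, where the letters $\sigma_k$ are the first customers of their classes, and let $A_k=\{\sigma_1,\dots,\sigma_k\}$. Given $\sigma$, the *segments* $w_k$ are independent. The length of $w_k$ is geometric with ratio $\lambda(A_k)/\mu(A_k)$, and its letters are independent with law $\lambda_j/\lambda(A_k)$, $j\in A_k$.

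In the dedicated queue, all these ratios equal $\rho$. The numbers of customers of the different classes are independent and geometric, and each is zero with probability $\varepsilon$. Given that all classes are present, $\sigma$ has law $\prod_k\mu_{\sigma_k}/\mu(A_k)$, which does not depend on $\varepsilon$.

### 2.3 Relaxation time

Let $c(t)$ be the stationary state process, $q$ its transition rates, $L$ its generator, and $P_t$ its semigroup. The generator is bounded on $L^2(\pi)$, to which norms and inner products refer. The *relaxation time* is
$$t_{\rm rel}=\inf\{t\ge0:\ \|P_tf\|\le e^{-1}\|f\|\text{ for all centered }f\in L^2(\pi)\}.$$
It is the time after which no function of $c(t)$ has correlation above $1/e$ with a function of $c(0)$. We also consider the *integrated autocorrelation time* of the number of customers,
$$t_{\rm av}=\lim_{t\to\infty}\frac{\operatorname{Var}\big(\int_0^tN(c(s))\,ds\big)}{t\operatorname{Var}N}.$$
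The Dirichlet form is
$$\mathcal E(f)=-\langle f,Lf\rangle=\frac12\sum_{c,c'}\pi(c)q(c,c')\,(f(c')-f(c))^2.$$
For a set $B$ of states, let $P^B_t$ be the semigroup of the process killed outside $B$. If $f$ vanishes outside $B$, then
$$\tfrac{d}{dt}\|P_t^Bf\|^2=-2\,\mathcal E(P_t^Bf).\tag{3}$$
In particular, a Poincaré inequality $\operatorname{Var}f\le\tau\,\mathcal E(f)$ gives $\|P_tf\|\le e^{-t/\tau}\|f\|$ for centered $f$, and hence $t_{\rm rel}\le\tau$ and $t_{\rm av}\le2\tau$. None of this requires reversibility.

## 3 Relaxation time of the dedicated queue

Section 3.1 motivates the main result, which is stated in Section 3.2. The lower bound is proved in Section 3.3 and the upper bound in Section 3.4.

### 3.1 Introductory example

Take two classes joined by an edge. Every departure then deletes the last letter of the state. With probability bounded away from zero, the state starts with a run of class-1 customers whose length is of order $1/\varepsilon$. This length can change only while class 2 is absent, which happens a fraction $\varepsilon$ of the time. Renewing it takes about $\varepsilon^{-2}$ steps of size $\pm1$. This suggests a relaxation time of order $\varepsilon^{-3}$, against $\varepsilon^{-2}$ without the edge.

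In a general graph, a connected set of classes plays the role of class 1, and all its neighbors must be absent at once. The harder task is to show that no other obstruction has a larger exponent.

### 3.2 Main result

A nonempty set $U\subseteq\mathcal I$ is *connected* if the induced graph $G[U]$ is. Let $\partial U$ be the set of classes outside $U$ with a neighbor in $U$, and define
$$\ell=\max\{|\partial U|:\ U\text{ connected}\}.$$
Recall that $G$ is *chordal* if, loops being ignored, it has no induced cycle of length four or more.

**Theorem 2.** *In the dedicated queue with an arbitrary swapping graph $G$,*
$$\varepsilon^{-(\ell+2)}\ \lesssim\ t_{\rm rel}\ \lesssim\ \varepsilon^{-(\ell+2)}\log(1/\varepsilon),$$
*and the same bounds hold for $t_{\rm av}$. If $G$ is chordal, then $t_{\rm rel}\asymp t_{\rm av}\asymp\varepsilon^{-(\ell+2)}$. If $G$ is the complete bipartite graph $K_{2,b}$ with $b\ge2$, then $t_{\rm rel}\asymp\varepsilon^{-(\ell+2)}\log(1/\varepsilon)$.*

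**Remark 1.** If $G$ is connected and $I\ge3$, then $\ell$ is the maximum number of leaves of a spanning tree. Indeed, the internal vertices of a spanning tree form a connected set $U$ for which $\partial U$ is the set of leaves. Conversely, attach the classes of $\partial U$ as leaves to a spanning tree of $G[U]$. Adding the remaining classes one at a time never lowers the number of leaves.

By [14], a connected loopless graph with minimum degree at least three therefore has $\ell\ge I/4+2$. Even graphs of bounded degree can thus have an exponent linear in $I$.

**Example 1.** Theorem 2 gives the following orders.

| Swapping graph | Order of $t_{\rm rel}$ |
|---|---|
| No edges | $\varepsilon^{-2}$ |
| Nonempty matching | $\varepsilon^{-3}$ |
| Path, $I\ge3$ | $\varepsilon^{-4}$ |
| Four-cycle | $\varepsilon^{-4}\log(1/\varepsilon)$ |
| Tree with $k$ leaves, $I\ge3$ | $\varepsilon^{-(k+2)}$ |
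| Complete graph | $\varepsilon^{-(I+1)}$ |

### 3.3 Lower bound

Call a function of the state *invariant* if it is unchanged when two consecutive customers of non-adjacent classes are exchanged. During a P&S transition, regard the traveler as part of the word. Passing a customer is such an exchange, while a swap leaves the order of the customers intact. Hence customers of adjacent classes never overtake each other, and an invariant function satisfies
$$F(c)=F(dj)\quad\text{whenever }\delta_p(c)=(d,j).\tag{4}$$
In a non-reversible process, a small Dirichlet form need not imply slow decorrelation. The next lemma shows that it does for invariant functions.

**Lemma 1.** *In any stable multi-server P&S queue, let $F\in L^2(\pi)$ be invariant and nonconstant.*

1. *We have $\mathcal E(F)=\sum_{d,j}\pi(d)\lambda_j(F(dj)-F(d))^2$, and $\langle F,Lh\rangle^2\le2\,\mathcal E(F)\mathcal E(h)$ for all $h\in L^2(\pi)$.*
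2. *If $F$ vanishes outside $B$, then $\langle F,P_t^BF\rangle\ge\|F\|^2-2t\,\mathcal E(F)$.*
3. *We have $t_{\rm rel}\ge\operatorname{Var}F/(4\,\mathcal E(F))$.*

*Proof.* Arrivals contribute $\sum_{d,j}\pi(d)\lambda_jF(d)(h(dj)-h(d))$ to $\langle F,Lh\rangle$. By (4) and the two equalities in (2), departures contribute $\sum_{d,j}\pi(d)\lambda_jF(dj)(h(d)-h(dj))$. Therefore
$$-\langle F,Lh\rangle=\sum_{d,j}\pi(d)\lambda_j\,(F(dj)-F(d))\,(h(dj)-h(d)).$$
Part 1 follows by taking $h=F$ and by the Cauchy–Schwarz inequality.

For part 2, let $h_s=P_s^BF$ and $y=\langle F,F-h_t\rangle=-\int_0^t\langle F,Lh_s\rangle\,ds$. By part 1 and (3),
$$y^2\le2t\,\mathcal E(F)\int_0^t\mathcal E(h_s)\,ds=t\,\mathcal E(F)\big(\|F\|^2-\|h_t\|^2\big)\le2t\,\mathcal E(F)\,y,$$
where the last step uses $\|F-h_t\|^2\ge0$. Thus $y\le2t\,\mathcal E(F)$.

For part 3, center $F$ and take $B$ to be the whole state space. Part 2 gives $\|P_tF\|\ge\|F\|/2$ for all $t\le\operatorname{Var}F/(4\,\mathcal E(F))$. ∎

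**Trapped customers.** We return to the dedicated queue and fix a connected set $U$ and a class $r\in U$. Choose a walk $\alpha$ in $G[U]$ that visits every class of $U$ and ends at $r$. For each $x\in\partial U$, choose a path $\beta_x$ in $G[U]$ from $r$ to a neighbor of $x$. These walks use no loops and may consist of $r$ alone. An *occurrence* of a walk is a subsequence of customers whose classes spell it. A class-$r$ customer is *trapped* if

- (a) it is the last customer of an occurrence of $\alpha$, and
- (b) for each $x\in\partial U$, it is the first customer of an occurrence of $\beta_x$ whose last customer has no class-$x$ customer ahead of it.

Let $F_{U,r}$ be the number of trapped customers. Both conditions involve only the relative order of customers of adjacent classes, so $F_{U,r}$ is invariant. The prefix $e$ that ends with a trapped customer satisfies
$$U\subseteq\operatorname{supp}e\subseteq\mathcal I\setminus\partial U.\tag{5}$$

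**Lemma 2.** *The function $F=F_{U,r}$ satisfies*
$$\mathcal E(F)\lesssim\varepsilon^{|\partial U|},\qquad \operatorname{Cov}(F,N)\gtrsim\varepsilon^{-2},\qquad\pi(F\ge2/\varepsilon)\gtrsim1.$$

*Proof.* Appending a customer keeps trapped customers trapped. Suppose that $F(dj)>F(d)$, and consider the first customer that is trapped in $dj$ but not in $d$. If it is the new customer, the increment is 1 and $d$ contains no class of $\partial U$. The latter event has probability $\varepsilon^{|\partial U|}$.

Otherwise, write $d=ew$, where $e$ ends with this customer. Then (5) holds and the increment is at most $N(w)+2$. For some $x$, condition (b) fails in $d$ and holds in $dj$. The occurrence that witnesses it must end with the new customer, so class $x$ is absent from $d$. Since (b) fails in $d$, it follows that $w$ contains no occurrence of $\beta_x$.

To bound the weight of such words $w$, read $w$ from the front and match $\beta_x$ greedily. Call a letter *special* if it is the next letter of $\beta_x$ to be matched or the first of its class in $ew$. There are at most $2I$ special letters. Given the earlier letters, the factors in (1) sum to at most $I$ over the special choices for the next letter. They sum to at most $\theta=1-\min_i\mu_i/\mu(\mathcal I)<1$ over the other choices, because these exclude a class of $U\subseteq\operatorname{supp}e$. Hence
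$$\sum_w\pi(ew)(N(w)+2)^2\le\pi(e)\sum_{n\ge0}(n+2)^2\sum_{k\le\min(n,2I)}\binom nkI^k\theta^{n-k}\lesssim\pi(e).$$
The words $e$ satisfying (5) have total probability at most $\varepsilon^{|\partial U|}$. Summing over $e$, $x$, and $j$ in Lemma 1 proves the first claim.

Now use the segments of Section 2.2. All classes are present with probability tending to one. Let $a_k=\mu_r/\mu(A_k)$ if $U\subseteq A_k\subseteq\mathcal I\setminus\partial U$, and $a_k=0$ otherwise. If $a_k=0$, no customer of $w_k$ is trapped, by (5). If $a_k>0$, a class-$r$ customer of $w_k$ is trapped as soon as $w_k$ contains an occurrence of $\alpha$ ahead of it and occurrences of all $\beta_x$ behind it. As the letters are independent, the number of exceptions is bounded in probability. By the law of large numbers,
$$(\varepsilon F,\varepsilon N)\ \Rightarrow\ \Big(\sum_ka_k\xi_k,\ \sum_k\xi_k\Big),$$
where the $\xi_k$ are independent unit exponentials, independent of $\sigma$. With positive probability, $\sigma$ starts with the classes of $U$, so that some $a_k$ is positive. This proves the third claim. Since $F\le N$ and all moments of $\varepsilon N$ are bounded, we also have $\varepsilon^2\operatorname{Cov}(F,N)\to\mathbb E\sum_ka_k>0$. ∎

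*Proof of the lower bounds in Theorem 2.* Take $F=F_{U,r}$ with $|\partial U|=\ell$. As $\operatorname{Var}N\asymp\varepsilon^{-2}$, Lemma 2 gives $\operatorname{Var}F\gtrsim\varepsilon^{-2}$, and Lemma 1 gives the bound on $t_{\rm rel}$.

Next let $g=N-\mathbb EN$ and $h=\int_0^\infty P_tg\,dt$, which converges by Proposition 1 below. Then $-Lh=g$ and $t_{\rm av}\operatorname{Var}N=2\langle g,h\rangle=2\,\mathcal E(h)$. Lemma 1 yields $\operatorname{Cov}(F,N)^2\le\mathcal E(F)\,t_{\rm av}\operatorname{Var}N$, which gives the bound on $t_{\rm av}$.

Finally, let $G=K_{2,b}$ with smaller side $\{1,2\}$, so that $\ell=b$. Let $n(c)$ be the length of the longest prefix made of classes 1 and 2. The function $F=\log(1+n)$ is invariant. Both $\{n=0\}$ and $\{n\ge1/\varepsilon\}$ have probability bounded below, so $\operatorname{Var}F\gtrsim\log^2(1/\varepsilon)$. An arrival changes $n$ only when the other $b$ classes are absent, so
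$$\mathcal E(F)\lesssim\sum_{n\ge0}\varepsilon^{b+2}(n+1)\rho^n\,\frac1{(n+1)^2}\lesssim\varepsilon^{b+2}\log(1/\varepsilon).$$
Lemma 1 gives $t_{\rm rel}\gtrsim\varepsilon^{-(b+2)}\log(1/\varepsilon)$. ∎

### 3.4 Upper bound

Let $\tau=\varepsilon^{-(\ell+2)}$ if $G$ is chordal, and $\tau=\varepsilon^{-(\ell+2)}\log(1/\varepsilon)$ otherwise. By Section 2.3, the following inequality completes the proof of Theorem 2.

**Proposition 1.** *In the dedicated queue, $\operatorname{Var}f\lesssim\tau\,\mathcal E(f)$ for all $f\in L^2(\pi)$.*

When the classes of a set $S$ are absent, we would like to handle the components of $G-S$ separately. The state also records how their customers are interleaved, so we first enlarge it in a way that makes the components independent.

**Marked states.** A *marked state* is a state $c$ with real marks $s_1>\dots>s_n>0$. Equivalently, it is a finite set of points of $(0,\infty)$, each with a class. Its *$A$-part* consists of the points with a class in $A$. Let $\operatorname{supp}_tc$ be the set of classes that have a mark larger than $t$, and consider the density
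$$\hat\pi(c)=\varepsilon^I\prod_{p=1}^n\lambda_{c_p}\ \exp\Big(-\int_0^\infty\mu(\operatorname{supp}_tc)\,dt\Big).$$
Integrating over the gaps between marks returns (1). The integral in the exponent is the sum, over the classes $i$ present, of $\mu_i$ times the largest class-$i$ mark. The parts of the different classes are therefore independent.

Let $\nu_A$ be the law of the $A$-part given that all classes of $A$ are present, so that $\nu_{A\cup B}=\nu_A\otimes\nu_B$ for disjoint sets. Then $\pi_S=\nu_{\mathcal I\setminus S}$ is the law of the marked state given that the set of absent classes is $S$. A function $f$ is evaluated at a marked state by forgetting the marks.

Marks belong to positions. A completion in position $p$ deletes the mark $s_p$, and a customer that takes a position receives its mark. Suppose that the classes of $S$ are absent and that $K$ is a component of $G-S$. A completion by a customer of $K$ then *modifies only the $K$-part, in a way that depends only on that part*.

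**Draining.** To *drain* a set $K$, start from a $K$-part $Z_0\sim\nu_K$. At each step, choose $i\in K$ with probability $\mu_i/\mu(K)$, and let the first class-$i$ customer complete service, with swapping graph $G[K]$. This defines $Z_1,Z_2,\dots$ up to the first step $T$ at which a class disappears. Call this class $J$.

**Lemma 3.** *For $n\ge0$ and $j\in K$,*
$$\mathbb P(T>n,\ Z_n\in\cdot)=\rho^n\nu_K,\qquad\mathbb P(T=n+1,\ J=j,\ Z_T\in\cdot)=\rho^n\varepsilon\,\frac{\mu_j}{\mu(K)}\,\nu_{K\setminus\{j\}}.$$

*Proof.* We may assume that $K=\mathcal I$. We first show that the second equality in (2) holds for marked states.

Fix a marked state $d$, a class $j$, and a number $s>0$ that is not a mark of $d$. The interaction between the traveler and the occupant of a position is an involution. Hence exactly one marked state $c^s$ yields $(d,j)$ through a completion at mark $s$. It is obtained by letting a class-$j$ traveler move through $d$ from 0 toward larger marks, with the usual swaps, and depositing the current traveler at $s$. This correspondence only splits off one mark, so it preserves Lebesgue measure.

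Let $k(t)$ be the class of the traveler when it reaches $t$, and let
$$\eta(t)=\mu(\operatorname{supp}_td\cup\{k(t)\})-\mu(\operatorname{supp}_td).$$
We have $\operatorname{supp}_tc^s=\operatorname{supp}_td\cup\{k(t)\}$ for $t<s$, and $\operatorname{supp}_tc^s=\operatorname{supp}_td$ for $t>s$. The deposited customer has service rate $\eta(s)$. The flow into $d$ due to class-$j$ departures is thus
$$\int_0^\infty\hat\pi(c^s)\,\eta(s)\,ds=\lambda_j\hat\pi(d)\int_0^\infty\eta(s)\,e^{-\int_0^s\eta(t)dt}\,ds=\lambda_j\hat\pi(d),$$
since $\eta$ is eventually a positive constant.

A predecessor of $(d,j)$ has support $\operatorname{supp}d\cup\{j\}$. If $d$ has support $K$, the density of $Z_1$ at $d$ is therefore $\rho^{-|K|}\hat\pi(d)\lambda(K)/\mu(K)=\rho\,\nu_K(d)$. If $d$ has support $K\setminus\{j\}$, then $\hat\pi(d)=\varepsilon\rho^{|K|-1}\nu_{K\setminus\{j\}}(d)$, and the density is $\rho^{-|K|}\hat\pi(d)\lambda_j/\mu(K)=\varepsilon\mu_j\nu_{K\setminus\{j\}}(d)/\mu(K)$. The lemma follows by induction on $n$. ∎

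**Refilling.** Refilling reverses draining. Let $X\sim\pi_S$ and $j\in S$, and let $K$ be the component of $j$ in $G-(S\setminus\{j\})$. Sample $Z_0$ from its conditional law given that $J=j$ and that $Z_T$ is the $K$-part of $X$. Replace the $K$-part of $X$ by $Z_0$, and call the result $X^{+j}$. By Lemma 3, $X^{+j}\sim\pi_{S\setminus\{j\}}$. This operation neither reads nor modifies any part outside $K$.

**Lemma 4.** *Let $f\in L^2(\pi)$ and $X\sim\pi_S$.*

1. *If $X'$ results from draining a component of $G-S$, then $\mathbb E(f(X)-f(X'))^2\lesssim\varepsilon^{-(|S|+2)}\mathcal E(f)$.*
2. *For $j\in S$, $\mathbb E(f(X)-f(X^{+j}))^2\lesssim\varepsilon^{-(|S|+1)}\mathcal E(f)$.*
3. *If $X''$ results from independently draining two distinct components of $G-S$, then $\mathbb E(f(X)-f(X''))^2\lesssim\varepsilon^{-(|S|+2)}\log(1/\varepsilon)\,\mathcal E(f)$.*
4. *We have $\|f\|^2\lesssim\mathbb E_{\pi_\emptyset}f^2+\varepsilon^{-1}\mathcal E(f)$.*

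*Proof.* Let $\Gamma(c)$ be the sum, over the possible completions in state $c$, of the completion rate times the squared change of $f$. Then $\mathbb E_\pi\Gamma\le2\,\mathcal E(f)$. The set of absent classes equals $S$ with probability $\varepsilon^{|S|}\rho^{I-|S|}$, so
$$\mathbb E_{\pi_S}\Gamma\lesssim\varepsilon^{-|S|}\mathcal E(f).\tag{6}$$
Let $D_n$ be the change of $f$ at step $n+1$ of the draining, with $D_n=0$ if $T\le n$. By Lemma 3, $\mathbb ED_n^2\lesssim\rho^n\,\mathbb E_{\pi_S}\Gamma$. Part 1 follows from Minkowski's inequality and $\sum_n\rho^{n/2}\le2/\varepsilon$.

Part 2 is part 1 for the set $S\setminus\{j\}$, conditioned on the event $J=j$, whose probability does not depend on $\varepsilon$. Part 3 is proved in the appendix.

For part 4, refill the classes of $S$ one at a time to obtain $\mathbb E_{\pi_S}f^2\lesssim\mathbb E_{\pi_\emptyset}f^2+\varepsilon^{-(|S|+1)}\mathcal E(f)$. Multiply by $\varepsilon^{|S|}$ and sum over $S$. ∎

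Fix $f$. For real random variables, write $\xi\approx\xi'$ if $\mathbb E(\xi-\xi')^2\lesssim\tau\,\mathcal E(f)$. We will chain this relation only a bounded number of times. By Lemma 4, we can afford to drain when at most $\ell$ classes are absent and to refill when at most $\ell+1$ are. The next lemma goes one step further.

**Lemma 5.** *Let $|S|\le\ell+2$ and $X\sim\pi_S$, and let the refills $X^{+x}$, $x\in S$, be conditionally independent given $X$. Then $f(X^{+v})\approx f(X^{+w})$ for all $v,w\in S$.*

*Proof.* If $|S|\le\ell+1$, this follows from part 2 of Lemma 4. Assume that $|S|=\ell+2$, and let $K_x$ be the component of $x$ in $G-(S\setminus\{x\})$. Call two distinct classes $x,y\in S$ *separated* if every path between them has an internal vertex in $S$. Equivalently, $y\notin\partial K_x$. Since $|\partial K_x|\le\ell<|S|-1$, every class of $S$ is separated from some other class of $S$.

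If $x$ and $y$ are separated, then $K_x$ and $K_y$ are distinct components of $G-(S\setminus\{x,y\})$. The two refills act on disjoint parts and can be combined into one state $X^{+xy}$. This state is a refill of both $X^{+x}$ and $X^{+y}$, each of which has $\ell+1$ absent classes. Hence
$$f(X^{+x})\approx f(X^{+xy})\approx f(X^{+y}).\tag{7}$$

Suppose that $G$ is not chordal. The state $X^{+xy}$ has $\ell$ absent classes, and $X$ results from it by draining $K_x$ and $K_y$, conditioned on the disappearance of $x$ and $y$. Part 3 of Lemma 4 gives $f(X^{+xy})\approx f(X)$. Thus $f(X^{+x})\approx f(X)$ for every $x\in S$, which suffices.

Suppose now that $G$ is chordal. By (7), it is enough to show that the separated pairs form a connected graph on $S$. This graph has no isolated vertex. If it were disconnected, it would have edges $\{x,y\}$ and $\{x',y'\}$ in different components. The classes $x'$ and $y'$ would be non-adjacent in $G$, and both would lie in $\partial K_x\cap\partial K_y$. Join them by a shortest path through $K_x$ and a shortest path through $K_y$. As $G$ has no edge between $K_x$ and $K_y$, this gives an induced cycle of length at least four, a contradiction. ∎

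*Proof of Proposition 1.* We prove the following statement for each connected set $U$, by induction on $|U|$:

> If $Z,Z'\sim\nu_U$ and $Y\sim\nu_{\mathcal I\setminus(U\cup\partial U)}$ are independent, then $f(Z,Y)\approx f(Z',Y)$.

For $v\in U$, let $g_v(y)$ be the mean of $f(\cdot,y)$ under $\nu_{U\setminus\{v\}}$.

*Step 1: if $V\sim\nu_{U\setminus\{v\}}$ is independent of $Y$, then $f(V,Y)\approx g_v(Y)$.* This is trivial if $U=\{v\}$. Otherwise, it suffices to show that $V$ can be replaced by an independent copy, and we do so one component of $G[U\setminus\{v\}]$ at a time.

Let $U_1$ be such a component. Write $(V,Y)=(Z_1,Y_1)$, where $Z_1$ is the $U_1$-part, and let $Z_1'$ be an independent copy of $Z_1$. The set of absent classes is $S=\partial U\cup\{v\}$. It contains $\partial U_1$ and has at most $\ell+1$ elements. Refill the classes of $S\setminus\partial U_1$ one at a time. Since $\partial U_1$ remains absent, these refills neither read nor modify the $U_1$-part. They turn $Y_1$ into $Y_1^+\sim\nu_{\mathcal I\setminus(U_1\cup\partial U_1)}$, with $(Y_1,Y_1^+)$ independent of $(Z_1,Z_1')$. Part 2 of Lemma 4 and the induction hypothesis give
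$$f(Z_1,Y_1)\approx f(Z_1,Y_1^+)\approx f(Z_1',Y_1^+)\approx f(Z_1',Y_1).$$

*Step 2: $g_v(Y)\approx g_w(Y)$ for distinct $v,w\in U$.* Let $S=\partial U\cup\{v,w\}$, and take $X\sim\pi_S$ whose part outside $U$ is $Y$. Refilling $v$ or $w$ leaves $Y$ unchanged. By Step 1 and Lemma 5,
$$g_v(Y)\approx f(X^{+w})\approx f(X^{+v})\approx g_w(Y).$$

*Step 3.* Fix $v_0\in U$ and drain $U$, starting from $Z$. Given $J=v$, the final part $Z_T$ has law $\nu_{U\setminus\{v\}}$ and is independent of $Y$. As $|\partial U|\le\ell$, part 1 of Lemma 4 and the previous steps give
$$f(Z,Y)\approx f(Z_T,Y)\approx g_J(Y)\approx g_{v_0}(Y).$$
The same holds for $Z'$, which completes the induction.

Applying the statement to each component of $G$ in turn shows that the variance of $f$ under $\pi_\emptyset$ is $\lesssim\tau\,\mathcal E(f)$. We conclude by applying part 4 of Lemma 4 to $f-\mathbb E_{\pi_\emptyset}f$. ∎

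## 4 Complementary results

Section 4.1 shows how the slow time scales affect individual customers. Section 4.2 drops the assumption of dedicated servers.

### 4.1 Sojourn times

Let $W_i$ be the time between the arrival and the departure of a typical class-$i$ customer in the stationary dedicated queue. By Little's law, $\mathbb EW_i=1/(\mu_i\varepsilon)$ for every swapping graph. The higher moments are governed by
$$\ell_i=\max\{|\partial U|:\ U\text{ connected},\ i\in U\}.$$

**Theorem 3.** *In the dedicated queue, for every class $i$ and every fixed real $k>1$,*
$$\mathbb E\,W_i^k\ \lesssim\ \varepsilon^{-1-(k-1)(\ell_i+2)}.$$
*The reverse bound also holds if class $i$ has a loop or is not adjacent to all other classes of its component. In that case, $\operatorname{Var}W_i\asymp\varepsilon^{-(\ell_i+3)}$.*

*Proof.* Let $\tau_i=\varepsilon^{-(\ell_i+2)}$, and let $M_t$ be the number of class-$i$ customers that are present throughout $[0,t]$. Campbell's formula gives $\mathbb EM_t=\lambda_i\mathbb E(W_i-t)^+$, so that
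$$\lambda_i\,\mathbb EW_i^k=k(k-1)\int_0^\infty t^{k-2}\,\mathbb EM_t\,dt.\tag{8}$$

*Upper bound.* Let $B$ be the set of states that contain class $i$, and let $f$ vanish outside $B$. We claim that $\mathbb E_{\pi_{\partial U}}f^2\lesssim\tau_i\mathcal E(f)$ for every connected $U\ni i$, and argue by induction on $|U|$.

Start from $\pi_{\partial U}$ and drain $U$. If $J=i$, then $f$ vanishes at the final state. If $J=v\ne i$, let $U_1$ be the component of $i$ in $G[U\setminus\{v\}]$, and refill the absent classes outside $\partial U_1$. This produces a state with law $\pi_{\partial U_1}$, to which the induction hypothesis applies. By Lemma 4, each of these operations changes $f$ by $\lesssim\tau_i\mathcal E(f)$ in mean square, which proves the claim.

Taking for $U$ the component of $i$ in $G$, and using part 4 of Lemma 4, we get $\|f\|^2\lesssim\tau_i\mathcal E(f)$. By (3), there is a constant $\kappa>0$ such that $\|P_t^B\mathbf 1_B\|\le e^{-\kappa t/\tau_i}$. Hence
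$$\mathbb EM_t\le\langle N,P_t^B\mathbf 1_B\rangle\lesssim\varepsilon^{-1}e^{-\kappa t/\tau_i},$$
and (8) gives the upper bound.

*Lower bound.* Choose $U\ni i$ with $|\partial U|=\ell_i$. If $i$ has no loop, we can take $|U|\ge2$. Indeed, some neighbor $j$ of $i$ then has a neighbor that is neither $i$ nor adjacent to $i$, so that $|\partial\{i,j\}|\ge|\partial\{i\}|$.

Let $F=F_{U,i}$ and $\phi=\min\{(\varepsilon F-1)^+,1\}$. The function $\phi$ is invariant, takes values in $[0,1]$, and vanishes outside $\{F>1/\varepsilon\}$. Lemma 2 gives $\|\phi\|^2\gtrsim1$ and $\mathcal E(\phi)\le\varepsilon^2\mathcal E(F)\lesssim1/\tau_i$. By part 2 of Lemma 1, there is a constant $\kappa'>0$ such that, with $t=\kappa'\tau_i$ and $m=\lceil1/\varepsilon\rceil$, the event
$$\Omega=\{F(c(s))\ge m\text{ for all }s\le t\}$$
has probability bounded below.

If $i$ has a loop, class-$i$ customers never overtake each other, and only the last of them can leave. Hence $M_t\ge m$ on $\Omega$.

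Otherwise, let $j\in U$ be a neighbor of $i$, and consider the subword formed by the classes $i$ and $j$. This subword is invariant, so a transition can only append a letter to it or delete its last letter. Customers of classes $i$ and $j$ never overtake each other, so a run of letters $i$ keeps its customers as long as it is not the last run. On $\Omega$, condition (a) ensures that at least $m$ letters $i$ follow the first $j$ at all times. The $m$-th of these letters is therefore never deleted, and the runs that precede its run are never last. Thus $M_t\ge m-R$ on $\Omega$, where $R$ is the length of the longest run of letters $i$ behind the first $j$ at time 0.

By Section 2.2 and a union bound, the probability that $R\ge m/2$ is at most $\mathbb EN\cdot(1-\mu_j/\mu(\mathcal I))^{m/2-I}$, which tends to zero. In both cases, $\mathbb EM_t\gtrsim1/\varepsilon$. As $M_t$ is non-increasing in $t$, (8) gives the lower bound. ∎

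**Remark 2.** Some restriction on class $i$ is necessary. An isolated class without a loop forms a first-come-first-served M/M/1 queue, so that $\operatorname{Var}W_i\asymp\varepsilon^{-2}$ although $\ell_i=0$.

### 4.2 General compatibilities

Consider now any multi-server P&S queue, with arrival rates $\lambda_i=(1-\varepsilon)\lambda_i^*$. We assume that the $\lambda_i^*$ are positive and that $\lambda^*(A)\le\mu(A)$ for all $A$. A nonempty set is *critical* if equality holds. Let $m$ be the largest number of sets in a strictly increasing chain of critical sets, and assume that $m\ge1$. In the dedicated queue, $m=I$.

**Theorem 4.** *Under these assumptions, every swapping graph satisfies*
$$\varepsilon^{-2}\lesssim t_{\rm rel}\lesssim\varepsilon^{-(m+1)},$$
*and the complete graph satisfies $t_{\rm rel}\asymp\varepsilon^{-(m+1)}$. In particular, if there is only one critical set, then $t_{\rm rel}\asymp\varepsilon^{-2}$ for every swapping graph.*

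*Proof.* For nonempty $A$, let $\varepsilon_A=1-\lambda(A)/\mu(A)$. This equals $\varepsilon$ if $A$ is critical and is bounded below otherwise. Define recursively
$$\Theta_A=1+\sum_{j\notin A}\frac{\lambda_j\,\Theta_{A\cup\{j\}}}{\mu(A\cup\{j\})\,\varepsilon_{A\cup\{j\}}}.$$
By induction, $\Theta_A\asymp\varepsilon^{-m(A)}$, where $m(A)$ is the length of the longest chain of critical sets that strictly contain $A$. Hence $\Theta_A\varepsilon_A^{-2}\lesssim\varepsilon^{-(m+1)}$, and this order is attained by the smallest set of a longest chain.

Let $e$ be a word with support $A$. By (1), the probability that the state has prefix $e$, and exactly $n$ longer prefixes with support $A$, is
$$\pi(e)(1-\varepsilon_A)^n\,\Theta_A.\tag{9}$$
On this event, set $D_{A,n}=f(e)-f(e^-)$, where $e^-$ is $e$ without its last letter. Set $D_{A,n}=0$ if no such $e$ exists. Then $f-f(\emptyset)=\sum_{A,n}D_{A,n}$, while (9) and the first equality in (2) give $\|D_{A,n}\|^2\lesssim(1-\varepsilon_A)^n\Theta_A\,\mathcal E(f)$. Minkowski's inequality yields $\operatorname{Var}f\lesssim\max_A\Theta_A\varepsilon_A^{-2}\,\mathcal E(f)$, which proves the upper bound.

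For the complete graph, every function is invariant. Let $F$ count the prefixes with support $A$, and let $p_A$ be the probability that the state has support $A$. By Lemma 1 and (2), $\mathcal E(F)=\mu(A)p_A$. By (9) with $n=0$, $\pi(F>0)=p_A\Theta_A$. Given $F>0$, the variable $F$ is geometric with parameter $\varepsilon_A$. Thus $\operatorname{Var}F\gtrsim p_A\Theta_A\varepsilon_A^{-2}$, and Lemma 1 gives the matching lower bound.

Lastly, $N$ is invariant for every graph, with $\mathcal E(N)=\lambda(\mathcal I)$. The probability that none of the sets $A_k$ is critical is $\lesssim\pi(\emptyset)=1/\Theta_\emptyset$, which tends to zero. Conditioning on $\sigma$ therefore gives $\operatorname{Var}N\gtrsim\varepsilon^{-2}$, and Lemma 1 gives $t_{\rm rel}\gtrsim\varepsilon^{-2}$. ∎

## 5 Conclusion

The swapping graph of an open P&S queue has no effect on its stationary distribution, but it can change its time scales by an arbitrary power of $1/\varepsilon$. With dedicated and equally loaded servers, we identified the relaxation exponent for every graph, and found that a rooted version of it governs sojourn times. For general compatibilities, we showed that such a slowdown requires several bottlenecks and is largest for the complete graph.

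Three questions remain open. We have not characterized the non-chordal graphs for which the logarithm in Theorem 2 is present. Theorem 3 gives only an upper bound for a loopless class adjacent to all other classes of its component. Finally, when several bottlenecks share servers, or when loads approach one at different speeds, we do not know the exponent for an arbitrary swapping graph.

## Appendix: Proof of part 3 of Lemma 4

Draining one component after the other would lose a factor $1/\varepsilon$, so we interleave the two drainings at random.

Let $Z^1$ and $Z^2$ be the drainings of the components $K_1$ and $K_2$, with durations $T_1$ and $T_2$, and let $Y$ be the rest of $X$. For $0\le m\le T_1$ and $0\le n\le T_2$, put
$$\phi(m,n)=f(Z^1_m,Z^2_n,Y),\qquad s=m+n,\qquad a=T_1-m,\qquad b=T_2-n,\qquad k=a+b,$$
and
$$H(m,n)=\mathbf 1_{\{a>0\}}\big(\phi(m+1,n)-\phi(m,n)\big)^2+\mathbf 1_{\{b>0\}}\big(\phi(m,n+1)-\phi(m,n)\big)^2.$$

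**Averaging over paths.** Define the weights $\omega(s,k)=\rho^{-s/2}\min(k+1,1/\varepsilon)$. Along a monotone lattice path from $(0,0)$ to $(T_1,T_2)$, each value of $s$ and each value of $k$ occurs at most once. The sum of $1/\omega$ along the path is thus at most
$$\sum_{1\le k+1\le1/\varepsilon}\frac1{k+1}+\varepsilon\sum_{s\ge0}\rho^{s/2}\le3+\log(1/\varepsilon).$$
A uniformly chosen path visits $(m,n)$ with probability
$$u(m,n,a,b)=\binom sm\binom ka\Big/\binom{s+k}{m+a}.$$
Applying the Cauchy–Schwarz inequality along the path and averaging over paths gives
$$(f(X)-f(X''))^2\le\big(3+\log(1/\varepsilon)\big)\sum_{m\le T_1,\ n\le T_2}\omega(s,k)\,u(m,n,a,b)\,H(m,n).\tag{10}$$

**Summing the weights.** Fix $a$ and $b$. The identity $\binom{s+k}{m+a}^{-1}=(s+k+1)\int_0^1x^{m+a}(1-x)^{n+b}dx$ and the binomial theorem give $\sum_{m+n=s}u(m,n,a,b)=(s+k+1)/(k+1)$. Hence, uniformly in $a$ and $b$,
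$$\sum_{m,n\ge0}\rho^{m+n}\,\omega(s,k)\,u(m,n,a,b)\le\sum_{s\ge0}\rho^{s/2}\Big(\frac1\varepsilon+s\Big)\lesssim\varepsilon^{-2}.\tag{11}$$

**Taking expectations.** Let $Q_1$ be the law of the whole trajectory $Z^1$, and define the measure
$$\bar Q_1=Q_1+\frac\varepsilon\rho\sum_{j\in K_1}\nu_{K_1\setminus\{j\}},$$
where the last terms charge trajectories that consist of a final state only. By Lemma 3, the law of the remaining trajectory $(Z^1_m,\dots,Z^1_{T_1})$ on the event $\{T_1\ge m\}$ is at most $\rho^m\bar Q_1$. Define $\bar Q_2$ likewise.

The quantities $a$, $b$, and $H$ are functions of $Y$ and of the two remaining trajectories, and these functions do not depend on $(m,n)$. By independence and (11), the expectation of the sum in (10) is therefore $\lesssim\varepsilon^{-2}\,\mathbb E\int H\,d\bar Q_1\,d\bar Q_2$, where the expectation is over $Y$. Each term of $H$ is the squared change of $f$ in one draining step of one component, while the other component either has all its classes or lacks exactly one. Thus, by (6),
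$$\mathbb E\int H\,d\bar Q_1\,d\bar Q_2\ \lesssim\ \mathbb E_{\pi_S}\Gamma+\varepsilon\sum_{j\in K_1\cup K_2}\mathbb E_{\pi_{S\cup\{j\}}}\Gamma\ \lesssim\ \varepsilon^{-|S|}\mathcal E(f).$$
Substituting this into (10) completes the proof. ∎
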